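# Bernstein Inequalities and Error Estimates of Variational Residual Minimization using Unconstrained Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks with free weights violate the usual Bernstein inequalities. We show that they satisfy one in every negative Sobolev norm of sufficiently high order. This holds at any depth for ReLU, its powers, and all other continuous globally subanalytic activations. For ReLU networks of width $n$ and depth $L$, the critical order is $n^{\Theta(L)}$. As a consequence, variational residual minimization with smooth test functions is quasi-optimal outside a set of arbitrarily small measure, with no bound on weights, outputs or residuals. Mesh refinement at a fixed polynomial degree does not have this property.

## 1. Introduction

Variational physics-informed neural networks approximate the solution of a PDE by minimizing finitely many moments of the residual (Kharazmi et al., 2021). Shin et al. (2023) analyzed this method for linear problems under the name hp-variational residual minimization (hp-VRM). The main difficulty is that a network can have small residual moments and still be far from the solution.

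For a linear trial space, an inverse (Bernstein-type) inequality resolves this difficulty. Shin et al. (2023, Sections 4.1 and 5.2) point out that no such inequality is known for deep networks, and that the usual one is false already for shallow ReLU networks (Hong et al., 2021). They therefore minimize only over networks whose residuals lie in a compact set. This set, and the test functions chosen for it, depend on a sequence of networks approximating the unknown solution.

We ask whether the missing inequality has been sought in the wrong norms. *Do all networks of a given architecture satisfy a Bernstein inequality somewhere in the Sobolev scale? If so, what does hp-VRM compute when the compact set is dropped?*

Our answer has four parts. *First*, the inequality $\|v\|_{H^{-s}}\le C\|v\|_{H^{-s-1}}$ holds uniformly in the weights once $s$ exceeds a finite critical order (Theorem 3.3). For ReLU networks we determine the logarithm of this order up to a factor depending on the dimension (Theorem 3.4). *Second*, we derive a priori and a posteriori estimates and convergence for unconstrained hp-VRM with smooth test functions (Theorems 4.4–4.6). The error is measured outside a small set, which cannot be dispensed with. The constants do not depend on the architecture, and the test space does not depend on the solution. *Third*, we show that mesh refinement cannot replace degree refinement: at any fixed degree, one architecture contains spurious solutions on every rectangular mesh (Proposition 4.2). *Fourth*, for ReLU networks tested against sines, we give an explicit sufficient frequency cutoff and show that its exponential growth with depth is necessary (Section 5).

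### 1.1 Assumptions

We use three assumptions: (a) (*well-posedness*) norm relations and solvability of the linear problem; (b) (*smooth testing*) a density condition on the test spaces, which involves neither the networks nor the data; and (c) (*tameness*) a condition on the activation and the domain. There is no counterpart of the compatibility assumption of Shin et al. (2023). Appendix B verifies (a) and (b) for elliptic problems with polynomial test functions, and shows that (b) can always be arranged under (a).

### 1.2 Limitations and remarks

Integrals are taken to be exact, and training is not analyzed. The positive results cover tanh and sigmoid networks only in one dimension, or with one hidden layer on planar domains and polytopes. Deep tanh networks in higher dimensions remain open. Outside Section 5, the required size of the test space is not explicit.

Later analyses control the unseen part of the residual in other ways. Berrone et al. (2022) estimate a finite element interpolant of the network. Rojas et al. (2024) assume a Fortin operator on a ball in parameter space. Führer and Rojas (2025) add an estimator for the unseen part, and Udomworarat et al. (2026) adapt the test space under a saturation assumption. For collocation, Ling et al. (2026) impose a Bernstein inequality as a constraint. Our estimates concern the network itself and the unmodified loss, and they hold on the whole parameter space. On the negative side, Langer (2026) obtains spurious solutions by letting the width grow with the test space. In Proposition 4.2 the architecture stays fixed while the mesh is refined.

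Bernstein inequalities are known for networks with separated inner parameters (Mhaskar, 2005; Liu et al., 2026). Gribonval et al. (2022) allow free weights in one dimension, but use Besov spaces whose embedding in $L^p$ is not compact.

Several of our tools are classical. Interpolating at sign changes comes from the Markov–Krein moment theory (Karlin and Studden, 1966). Bounds for all moments by the first few are studied as Taylor domination (Batenkov and Yomdin, 2016). One-dimensional projections are used to recover polytopes from moments by Milanfar et al. (1995) and Gravin et al. (2012). Our lower bounds use the folding constructions of Ben-Tal and Nemirovski (2001) and Montúfar et al. (2014).

## 2. Mathematical Setup and Preliminaries

Let $\Omega\subset B(0,r)\subset\mathbb R^d$ be a Lipschitz domain, and let $V=H^k(\Omega)$ for an integer $k\ge0$. Let $X\subset V$ be a Banach space and $Y,Z$ Hilbert spaces. For linear operators $A:X\to Y$ and $B:X\to Z$, we consider
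$$Au=f,\qquad Bu=g .$$
Fix a penalty $\tau>0$ and write $H=Y\times Z$, $Tv=(Av,\sqrt\tau Bv)$ and $F=(f,\sqrt\tau g)$.

### 2.1 Norm relations and error measures

**Assumption 2.1 (Well-posedness).** The range of $T$ is dense in $H$, and there are $C_1,C_2>0$ with
$$C_1\|v\|_V\le\|Tv\|_H\le C_2\|v\|_X,\qquad v\in X .$$

For $G\in H$, all sequences with $Tv_j\to G$ have the same limit $u_G$ in $V$. The map $G\mapsto u_G$ is linear, and $\|u_G\|_V\le C_1^{-1}\|G\|_H$. The solution is $u^*=u_F$, as in Shin et al. (2023).

We extend functions on $\Omega$ by zero, write $\hat v(\xi)=\int_\Omega v e^{-i\xi\cdot x}dx$, and set
$$\|v\|_{-s}^2=(2\pi)^{-d}\int_{\mathbb R^d}(1+|\xi|^2)^{-s}|\hat v(\xi)|^2d\xi,\qquad 
\|v\|_{V,\eta}^2=\inf_{|E|\le\eta}\sum_{|\alpha|\le k}\int_{\Omega\setminus E}|\partial^\alpha v|^2dx .$$
Both are at most $\|v\|_V^2$. Also, $\|v+w\|_{V,\eta}\le\|v\|_{V,\eta}+\|w\|_V$.

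### 2.2 Loss functionals and test spaces

Let $H_1\subset H_2\subset\cdots$ be closed subspaces of $H$ with orthogonal projections $P_N$. Define
$$\mathcal J(v)=\|Tv-F\|_H^2,\qquad \mathcal J^N(v)=\|P_N(Tv-F)\|_H^2 .$$
If $H_N=Y_N\times Z$ and $Y_N$ has a finite orthonormal basis $\{\Phi_i\}$, we obtain the hp-VRM loss
$$\mathcal J^N(v)=\sum_i(Av-f,\Phi_i)_Y^2+\tau\|Bv-g\|_Z^2 .$$

Let $\mathcal O_N$ be the space of $\psi\in L^2(\Omega)$ for which some $\Phi\in H_N$ satisfies
$$(Tv,\Phi)_H=\int_\Omega v\psi\,dx\qquad\text{for all }v\in X. \tag{2.1}$$

**Assumption 2.2 (Smooth testing).** For every integer $s\ge0$, the space $H^s(\Omega)\cap\bigcup_N\mathcal O_N$ is dense in $H^s(\Omega)$.

### 2.3 Neural networks

Let $\mathfrak N$ be the set of all fully connected networks on $\Omega$ with $L$ hidden layers of width $n$, a continuous activation $\sigma$, and an affine output layer. Weights and biases are arbitrary real numbers. The set of differences $\mathfrak D=\mathfrak N-\mathfrak N$ contains $\mathfrak N$ and is closed under scalar multiplication.

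**Assumption 2.3 (Tameness).** Both $\sigma$ and $\Omega$ are definable in one o-minimal expansion of the real field, and one of the following holds:

- (a) $\sigma$ and $\Omega$ are globally subanalytic;
- (b) $d=1$;
- (c) $L=1$, and either $d=2$ or $\Omega$ is a polytope.

Case (a) includes all semialgebraic domains with activations such as $\max(t,0)^m$, $t/\sqrt{1+t^2}$ and $\arctan t$. Cases (b) and (c) also admit tanh and the sigmoid (Wilkie, 1996). We use the following facts.

- **(F1)** The members of a definable family of subsets of $\mathbb R$ have a bounded number of components. Boundaries of definable subsets of $\mathbb R^d$ have dimension less than $d$, and definable functions are $C^k$ outside a closed set of dimension less than $d$ (van den Dries, 1998).
- **(F2)** If $h(\theta,y)$ is globally subanalytic and integrable in $y$ for each $\theta$, then $\int h(\theta,y)\,dy$ is definable in $\mathbb R_{\rm an,exp}$ (Comte et al., 2000; Cluckers and Miller, 2011). This structure is o-minimal (van den Dries et al., 1994).
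- **(F3)** Iterated antiderivatives of a continuous definable function on $\mathbb R$ are definable in a larger o-minimal structure (Speissegger, 1999).
- **(F4)** In a definable family of subsets of a fixed ball, each of dimension less than $d$, the $\rho$-neighborhoods have volume $O(\rho)$ uniformly, for $0<\rho\le1$ (Yomdin and Comte, 2004, Chapter 5).

## 3. Bernstein Inequalities in Negative Norms

For a unit vector $e$, the Radon transform $\mathcal R_ev(t)$ is the integral of $v$ over $\Omega\cap\{e\cdot x=t\}$. A function on $\mathbb R$ has *at most $D$ sign changes* if at most $D$ points cut $\mathbb R$ into intervals on each of which it is a.e. nonnegative or a.e. nonpositive. Let $\mathcal S_D$ be the set of $v\in L^2(\Omega)$ such that every $\mathcal R_ev$ has at most $D$ sign changes.

**Lemma 3.1.** Under Assumption 2.3, there is a finite $D$ with $\mathfrak D\subset\mathcal S_D$.

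*Proof.* By (F1), it suffices to show that $\mathcal R_ev(t)$, as a function of $e$, $t$ and the network parameters, is definable in some o-minimal structure.

In case (a), write it as $\int_{\mathbb R^{d-1}}(v1_\Omega)(O(t,y))\,dy$, where $O$ is an orthogonal matrix with first column $e$, and apply (F2). Case (b) involves no integration.

In case (c), each section of $\Omega$ is, up to a null set, a disjoint union of a bounded number of $(d-1)$-simplices whose vertices depend definably on $(e,t)$. Let $S$ be one of them, with vertices $a_1,\dots,a_d$, and let $\Sigma^{(d-1)}=\sigma$. By the Hermite–Genocchi formula,
$$\int_S\sigma(w\cdot x+b)=(d-1)!\,|S|\;\Sigma[w\cdot a_1+b,\dots,w\cdot a_d+b].$$
The divided difference on the right is definable by (F3). ∎

Next we bound the whole Fourier transform by the finitely many moments of degree at most $D$. Put
$$\mu_D(v)=\max_{|e|=1,\ 0\le j\le D}\Big|\int_\Omega v(x)\,(e\cdot x/r)^j\,dx\Big| .$$

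**Lemma 3.2.** If $v\in\mathcal S_D$, then $|\hat v(\xi)|\le 8\max(1,r|\xi|)^D\mu_D(v)$ for all $\xi$.

*Proof.* Write $\xi=\lambda e/r$ with $\lambda\ge0$, and let $h(t)=r\,\mathcal R_ev(rt)$ and $\phi(t)=\exp(-i\lambda t)$. Then $h$ is supported in $[-1,1]$ and $\hat v(\xi)=\int h\phi$.

Choose a minimal set of sign changes $t_1,\dots,t_m$ of $h$, so that $m\le D$ and $|t_i|\le1$. Let $\omega_j=\prod_{i\le j}(t-t_i)$. By minimality the signs alternate, so $h\omega_m$ has constant sign. Newton's interpolation formula gives
$$\phi(t)=\sum_{j<m}\phi[t_1,\dots,t_{j+1}]\,\omega_j(t)+\phi[t_1,\dots,t_m,t]\,\omega_m(t).$$
A divided difference of $\phi$ of order $j$ has modulus at most $\lambda^j/j!$. Since $\int|h\omega_m|=|\int h\omega_m|$, we obtain
$$|\hat v(\xi)|\le\sum_{j\le m}\frac{\lambda^j}{j!}\Big|\int h\omega_j\Big| .$$
The absolute values of the coefficients of $\omega_j$ sum to at most $2^j$, so $|\int h\omega_j|\le2^j\mu_D(v)$. Finally, $\sum_j 2^j/j!<8$. ∎

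**Theorem 3.3 (Bernstein inequality).** Let $t>s>D+d/2$. There is $C=C(D,s,t,d,r)$ such that
$$\|v\|_{-s}\le C\|v\|_{-t}\qquad\text{for all }v\in\mathcal S_D .$$
In particular, under Assumption 2.3 and with $D$ from Lemma 3.1, this holds for all networks of the given architecture and all their differences.

*Proof.* Squaring and integrating Lemma 3.2 gives $\|v\|_{-s}\le C\mu_D(v)$. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on $B(0,r)$. The functions $\chi(x)(e\cdot x/r)^j$, $j\le D$, are bounded in $H^t(\mathbb R^d)$. Hence $\mu_D(v)\le C\|v\|_{-t}$. ∎

Define the *critical order* $s_*$ as the infimum of those $s\ge0$ for which $\|v\|_{-s}/\|v\|_{-s-1}$ is bounded on $\mathfrak N\setminus\{0\}$. This ratio is nonincreasing in $s$, because $\|v\|_{-s}$ is log-convex in $s$.

To estimate $s_*$ for ReLU networks on a cube, we need two counts. Each layer divides a convex region on which the previous layer is affine into at most $(n+1)^d$ such regions. Each final region has at most $nL+2d$ facets, so its barycentric subdivision has at most $(nL+2d)^d$ simplices. Thus every network is affine on each simplex of a partition into at most
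$$R=(n+1)^{dL}(nL+2d)^d \tag{3.1}$$
simplices. Also, the Radon transform of an affine function on a simplex is piecewise polynomial, with degree at most $d$ and at most $d+1$ breakpoints. Counting breakpoints and the zeros between them shows that
$$\text{a sum of $K$ affine functions, each restricted to a simplex, lies in }\mathcal S_{(d+1)^2K}. \tag{3.2}$$

**Theorem 3.4 (Critical order for ReLU networks).** Let $\sigma(t)=\max(t,0)$, let $\Omega$ be a cube, and let $d\ge2$, $n\ge2d$, $L\ge2$. Then
$$2(n-2)^{L-2}\le s_*-d/2\le(d+1)^2R .$$
In particular, $\log s_*\asymp L\log n$ for $L\ge3$, with constants depending only on $d$.

*Proof.* The upper bound follows from (3.2) and Theorem 3.3. For the lower bound, let $q=n-2$ and $m=2q^{L-2}$. We construct a nonzero compactly supported network $w$ that is orthogonal to all polynomials of degree less than $m$.

The first layer computes $z=(|x_1|,|x_2|)$ and $y=\sum_{i\ge3}|x_i|$. Each of the next $L-2$ layers divides the current sector $\{0\le\arg z\le\vartheta_0\}$ into $q$ equal sectors and folds them onto the first by reflections. This fold is a linear map plus $q-1$ ReLU terms, one for each interior ray. Three more neurons carry the nonnegative numbers $z_1,z_2,y$, so width $n$ suffices.

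The composite map preserves the radius in the $(x_1,x_2)$-plane. It sends the polar angle $\vartheta$ to $\operatorname{dist}(\vartheta,\frac{2\pi}m\mathbb Z)\in[0,\pi/m]$. Let $(a,b)$ be the coordinates of the folded point along and across the bisector of the final sector, so that $|b|\le a$. The last layer computes
$$w=\sigma(1-a-y+b/2)-\sigma(1-a-y-b/2).$$
This function equals $b$ near the origin and vanishes when $a/2+y\ge1$. Rotating $(x_1,x_2)$ by $\pi/m$ replaces $b$ by $-b$, and hence $w$ by $-w$. So $w$ has no angular frequency of modulus less than $m$, which proves the orthogonality. In particular, $\hat w(\zeta)=O(|\zeta|^m)$, where the transform is taken over $\mathbb R^d$.

For $x_0\in\Omega$ and small $\varepsilon$, the network $w_\varepsilon=w((\cdot-x_0)/\varepsilon)$ is supported in $\Omega$, and
$$\frac{\|w_\varepsilon\|_{-s-1}^2}{\|w_\varepsilon\|_{-s}^2}=\frac{\int\frac{\varepsilon^2}{\varepsilon^2+|\zeta|^2}(\varepsilon^2+|\zeta|^2)^{-s}|\hat w|^2d\zeta}{\int(\varepsilon^2+|\zeta|^2)^{-s}|\hat w|^2d\zeta}.$$
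If $0\le s<m+d/2$, then $|\zeta|^{-2s}|\hat w|^2$ is integrable. The ratio therefore tends to zero as $\varepsilon\to0$, by dominated convergence. ∎

## 4. hp-Variational Residual Minimization without Constraints

We first identify what cannot be expected of an unconstrained network with small loss.

**Example 4.1 (Counterexample).** Consider the weak form of $-\Delta u=0$ with zero Dirichlet data. Take finitely many test functions that are smooth near $x_0\in\Omega$. Let $w$ be the network above with $L=2$, so that $m=2$, and put $v_\varepsilon=\varepsilon^{-d-1}w_\varepsilon$. By Taylor expansion,
$$\int\nabla v_\varepsilon\cdot\nabla\Phi=-\int v_\varepsilon\Delta\Phi=O(\varepsilon)$$
for each test function $\Phi$. The loss tends to zero, while $\|v_\varepsilon\|_{L^1}\to\infty$. An estimate in $V$ must therefore exclude a small set.

### 4.1 Refining the mesh

For test functions of fixed degree, excluding a small set does not help. Given a rectangular grid in the plane, let $\mathbb Q_p$ consist of the functions that are polynomials of degree at most $p$ in each variable on every cell.

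**Proposition 4.2 (Failure of mesh refinement).** Let $d=2$, $A=-\Delta$, $B$ the trace, $Z=L^2(\partial\Omega)$ and $f=g=0$. There are $c=c(\Omega)>0$ and architectures depending only on $p$ such that the following hold for every grid and every $M>0$.

1. For $\sigma(t)=\max(t,0)^2$ and the strong form tested against $\mathbb Q_p$, some network has zero loss and satisfies $|v|\ge M$ on a set of measure at least $c$.
2. Let $\sigma$ be ReLU or tanh, and test the weak form against the continuous elements of $\mathbb Q_p$ supported in $\overline\Omega$. There are networks with two hidden layers and arbitrarily small loss that satisfy $|v|\ge M$ on a set of measure at least $c$.

*Proof.* After a translation, $[0,2a]^2\subset\Omega$ for some $a>0$. We take $c=a^2/2$. Fix $J\ge1$ with $2J\ge p$. Let $\beta$ be a B-spline of degree $2J$ with equally spaced knots $t_0<\dots<t_{2J+1}=t_0+a$ in $(0,2a)$, none of which is a grid coordinate. The step function $\chi=\beta^{(2J)}$ has values proportional to signed binomial coefficients. We scale $\beta$ so that $\chi^2\ge2M$ on $(t_0,t_{2J+1})$.

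(1) Let $\kappa_\varepsilon$ be a B-spline of degree $2J+1$ with equally spaced knots, integral one and support $[-\varepsilon,\varepsilon]$. Take $\varepsilon$ so small that the intervals $[t_j-\varepsilon,t_j+\varepsilon]$ lie in $(0,2a)$ and contain no grid coordinate. With $\zeta=\beta*\kappa_\varepsilon$, set
$$v_\varepsilon(x,y)=\sum_{i=-J}^{J}(-1)^i\zeta^{(2J-2i)}(x)\,\zeta^{(2J+2i)}(y). \tag{4.1}$$
This function is $C^{1,1}$ and compactly supported in $\Omega$. Its Laplacian telescopes:
$$\Delta v_\varepsilon=(-1)^J\big[\zeta^{(4J+2)}(x)\zeta(y)+\zeta(x)\zeta^{(4J+2)}(y)\big].$$
Now $\zeta^{(4J+2)}$ is a combination of the functions $\kappa_\varepsilon^{(2J+1)}(\cdot-t_j)$. Each is supported in one grid interval and is orthogonal to polynomials of degree at most $2J$. Hence $\Delta v_\varepsilon\perp\mathbb Q_p$, and the loss is zero. If $x$ and $y$ are both farther than $\varepsilon$ from the knots, only the term $i=0$ survives, and $v_\varepsilon=\chi(x)\chi(y)$.

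Each factor in (4.1) is a combination of at most $(2J+2)(2J+3)$ functions $\sigma(t-b)^j$ with $1\le j\le2J+1$. Since $t^2=\sigma(t)+\sigma(-t)$, these networks compute products and the identity exactly. So $v_\varepsilon$ belongs to an architecture depending only on $J$.

(2) A test function $\phi$ is a finite sum of products $\phi_1(x)\phi_2(y)$ of continuous piecewise polynomials. Thus $\Delta\phi$ is a finite sum of product measures $\mu_1\otimes\mu_2$, each of the form $\phi_1''\otimes\phi_2$ or $\phi_1\otimes\phi_2''$. For Lipschitz $v$ we have $\int\nabla v\cdot\nabla\phi=-\int v\,d\Delta\phi$, and this vanishes for $v=v_\varepsilon$.

Both $\mu_1$ and $\mu_2$ have polynomial densities near the knots. In particular, $G(\delta)=\int\chi(y+\delta)\,d\mu_2(y)$ is a polynomial near $\delta=0$. As $\varepsilon\to0$, the integral of the term $i\ge0$ of (4.1) against $\mu_1\otimes\mu_2$ tends to
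$$(-1)^iG^{(2i)}(0)\int\beta^{(2J-2i)}d\mu_1 .$$
On a knot interval $I$, the function $\beta^{(2J-2i)}$ is a polynomial of degree $2i$, hence a combination of $(x+l)^{2i}$, $0\le l\le 2i$. Moreover,
$$G^{(2i)}(0)\int_I(x+l)^{2i}d\mu_1=\frac{d^{2i}}{d\delta^{2i}}\Big|_{\delta=0}\iint1_I(x)\,\chi\big(y+\delta(x+l)\big)\,d\mu_1\,d\mu_2 .$$

Replace each derivative by a difference quotient of step $\delta$, and treat $i<0$ by exchanging $x$ and $y$. This produces a function $w_\delta$, independent of $\phi$, such that $\int w_\delta\,d\Delta\phi\to0$ as $\delta\to0$. It equals $\chi(x)\chi(y)$ outside a set of measure $O(\delta)$. It is a combination of indicators of parallelograms, whose number depends only on $J$. For small $\delta$ these lie compactly in $\Omega$ and have no side on a grid line, so their boundaries are $|\Delta\phi|$-null.

Finally, let $S(t)=\sigma(t)-\sigma(t-1)$ for ReLU, and $S(t)=(1+\tanh t)/2$ for tanh. For a parallelogram $\{\ell_1,\dots,\ell_4>0\}$ with affine $\ell_j$, the networks
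$$S\Big(\lambda\Big(\sum_{j=1}^4S(\lambda\ell_j)-\frac72\Big)\Big)$$
converge boundedly to its indicator off its boundary as $\lambda\to\infty$. The test space is finite-dimensional. The claim follows by dominated convergence, choosing first $\delta$ small and then $\lambda$ large. ∎

### 4.2 Using smooth test functions

We now derive error estimates under Assumption 2.2. The first step shows that, outside a small set, a network is controlled by its local averages. Let $\varphi$ be a smooth probability density supported in the unit ball. Put $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$ and $\Omega_\rho=\{x:\operatorname{dist}(x,\mathbb R^d\setminus\Omega)>\rho\}$.

**Lemma 4.3.** Under Assumption 2.3, for every $\eta>0$ there is $\rho>0$ such that
$$\|v\|_{V,\eta}\le\|\varphi_\rho*v\|_{H^k(\Omega_\rho)}\qquad\text{for all }v\in\mathfrak D\cap V .$$

*Proof.* Fix $|\alpha|\le k$. Let $h$ be the classical derivative $\partial^\alpha v$ where $v$ is locally $C^k$, and zero elsewhere. By (F1), it agrees a.e. with the weak derivative.

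The sets $U_t^\pm=\{x\in\Omega:\pm h(x)>t\}$, $t>0$, form a definable family in $t$ and the network parameters. By (F1) and (F4), the closed $\rho$-neighborhood of $\partial U_t^+\cup\partial U_t^-$ has volume at most $K\rho$, with $K$ independent of $t$ and $v$. If $x\in U_t^\pm$ lies outside this neighborhood, then $\overline{B(x,\rho)}\subset U_t^\pm$. Hence $x\in\Omega_\rho$ and $|\varphi_\rho*h(x)|>t$. It follows that
$$|\{|h|>t\}|\le|\{x\in\Omega_\rho:|\varphi_\rho*h|>t\}|+K\rho .$$

Let $E_\alpha$ be a set of measure $\min(K\rho,|\Omega|)$ on which $|h|$ takes its largest values. Then $|\{|h|>t\}\setminus E_\alpha|=(|\{|h|>t\}|-K\rho)_+$ for every $t>0$. Integrating against $2t\,dt$ gives
$$\|h\|_{L^2(\Omega\setminus E_\alpha)}\le\|\varphi_\rho*h\|_{L^2(\Omega_\rho)} .$$
On $\Omega_\rho$, mollification commutes with differentiation. Take $E=\bigcup_\alpha E_\alpha$, with $\rho$ so small that $|E|\le\eta$. ∎

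**Theorem 4.4 (Discrete norm relation).** Let Assumptions 2.1–2.3 hold, and let $D$ be as in Lemma 3.1. Fix $\eta>0$ and an integer $s>D+d/2$. There is $N_0$ such that
$$\max\{\|v\|_{-s},\|v\|_{V,\eta}\}\le2C_1^{-1}\|P_NTv\|_H\qquad\text{for all }v\in\mathfrak D\cap X,\ N\ge N_0 .$$

*Proof.* Take $\rho$ from Lemma 4.3 and set
$$\Lambda(v)=\max\{\|v\|_{-s},\|\varphi_\rho*v\|_{H^k(\Omega_\rho)}\}.$$
This is a continuous norm on $H^{-s}(\mathbb R^d)$, and $\Lambda(v)\le\|v\|_V$ for $v\in V$. It suffices to prove the inequality with $\Lambda(v)$ on the left.

Suppose it fails for infinitely many $N$. After scaling, we have $v_N\in\mathfrak D\cap X$ with
$$\Lambda(v_N)=2/C_1,\qquad\|P_NTv_N\|_H\le1 .$$
Choose $s'\in(D+d/2,s)$. By Theorem 3.3, the $v_N$ are bounded in $H^{-s'}$. They are supported in $\overline\Omega$, so by Rellich's theorem a subsequence converges in $H^{-s}$ to some $w$. Then $\Lambda(w)=2/C_1$. We may also assume that $P_NTv_N\rightharpoonup G$ in $H$, with $\|G\|_H\le1$.

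Let $\psi\in\mathcal O_M$, with $\Phi\in H_M$ as in (2.1). For $N\ge M$,
$$\int_\Omega v_N\psi=(P_NTv_N,\Phi)_H\longrightarrow(G,\Phi)_H=\int_\Omega u_G\psi .$$
The last equality follows by applying (2.1) along a sequence defining $u_G$. Since $\Omega$ is Lipschitz, the $v_N$ are bounded in the dual of $H^s(\Omega)$. By Assumption 2.2, the convergence extends to all $\psi\in H^s(\Omega)$. Hence $w=u_G$, and
$$2/C_1=\Lambda(u_G)\le\|u_G\|_V\le1/C_1,$$
a contradiction. ∎

We call $v$ a $\delta$-*quasi-minimizer* if $v\in\mathfrak N\cap X$ and $\mathcal J^N(v)\le\inf_{\mathfrak N\cap X}\mathcal J^N+\delta$. Write
$$\mathcal E(v)=\max\{\|v-u^*\|_{-s},\|v-u^*\|_{V,\eta}\},\qquad \epsilon_{\mathfrak N}=\inf_{w\in\mathfrak N\cap X}\mathcal J(w)^{1/2}.$$
If $F\in T(X)$, then $\epsilon_{\mathfrak N}\le C_2\inf_{w\in\mathfrak N\cap X}\|w-u^*\|_X$.

**Theorem 4.5 (Error estimates).** In the setting of Theorem 4.4, let $N\ge N_0$ and let $f,g$ be arbitrary. Every $v\in\mathfrak N\cap X$ satisfies the a posteriori estimate
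$$\mathcal E(v)\le C_1^{-1}\big(2\mathcal J^N(v)^{1/2}+3\epsilon_{\mathfrak N}\big).$$
Every $\delta$-quasi-minimizer satisfies the a priori estimate
$$\mathcal E(v)\le C_1^{-1}\big(5\epsilon_{\mathfrak N}+2\sqrt\delta\big).$$

*Proof.* For $w\in\mathfrak N\cap X$, Theorem 4.4 gives
$$\mathcal E(v)\le2C_1^{-1}\|P_NT(v-w)\|_H+\|w-u^*\|_V .$$
We have $\|P_NT(v-w)\|_H\le\mathcal J^N(v)^{1/2}+\mathcal J(w)^{1/2}$ and $\|w-u^*\|_V\le C_1^{-1}\mathcal J(w)^{1/2}$. Taking the infimum over $w$ proves the first estimate. The second follows from $\mathcal J^N(v)\le\epsilon_{\mathfrak N}^2+\delta$. ∎

**Theorem 4.6 (Convergence).** Let Assumptions 2.1 and 2.2 hold. Let $\mathfrak N_1\subset\mathfrak N_2\subset\cdots$ satisfy Assumption 2.3, with $\bigcup_j(\mathfrak N_j\cap X)$ dense in $X$. There are integers $N_j$, independent of $f$ and $g$, with the following property.

If $v_j$ is a $\delta_j$-quasi-minimizer over $\mathfrak N_j\cap X$ for some $N\ge N_j$, and $\delta_j\to0$, then $\partial^\alpha v_j\to\partial^\alpha u^*$ in measure for all $|\alpha|\le k$. If also $|u^*|\le M$, the truncations of $v_j$ to $[-M,M]$ converge to $u^*$ in $L^2(\Omega)$.

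*Proof.* Let $N_j$ be given by Theorem 4.4 for $\mathfrak N_j$ and $\eta=1/j$. Density and Assumption 2.1 give $\epsilon_{\mathfrak N_j}\to0$, so $\|v_j-u^*\|_{V,1/j}\to0$ by Theorem 4.5. Chebyshev's inequality gives convergence in measure, and bounded convergence gives the last claim. ∎

**Remark 4.7.** Consider the Poisson problem on a disk, with $\sigma(t)=\max(t,0)^2$ and test space $\mathbb Q_p$. By Appendix B, Theorem 4.5 holds on any fixed mesh once $p$ is large. By Proposition 4.2, it fails on every mesh when $p$ is fixed, $\eta$ is small and the architecture is large enough. The two kinds of refinement in hp-VRM are thus not interchangeable.

## 5. Explicit Estimates for ReLU Networks

Let $\Omega=(0,\pi)^d$, and let $u^*\in H^1(\Omega)$ solve $-\Delta u=f$ with boundary values $g$. For $\nu\in\{1,2,\dots\}^d$, let $\Phi_\nu$ be the multiple of $\prod_i\sin\nu_ix_i$ with $\|\nabla\Phi_\nu\|_{L^2}=1$. As in the deep Fourier residual method of Taylor et al. (2023), we test against these functions:
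$$\mathcal J^N(v)=\sum_{|\nu|\le N}\big((\nabla v,\nabla\Phi_\nu)-\langle f,\Phi_\nu\rangle\big)^2+\|v-g\|^2_{H^{1/2}(\partial\Omega)} .$$
The boundary norm is the least $H^1$ norm of an extension. Let $\sigma$ be ReLU, and let $R$ be given by (3.1).

**Theorem 5.1 (Error estimates with sine test functions).** There are $c,C>0$ depending only on $d$ such that the following holds. Let $0<\eta\le1/2$ and
$$N\ge C\,\frac{R^2}{\eta}\log\frac R\eta .$$
For $v,w\in\mathfrak N$, let $E\subset\Omega$ be the $(c\eta/R)$-neighborhood of the faces of their simplicial partitions. Then $|E|\le\eta$ and
$$\|\nabla(v-u^*)\|_{L^2(\Omega\setminus E)}\le2\mathcal J^N(v)^{1/2}+4\|w-u^*\|_{H^1(\Omega)} .$$
If $v$ is a $\delta$-quasi-minimizer, the right side is at most $7\|w-u^*\|_{H^1(\Omega)}+2\sqrt\delta$.

The proof rests on a quantitative periodic counterpart of Theorem 4.4, proved in Appendix A. Let $Q=[-\pi,\pi]^d$, and let $S_N$ be the Fourier projection onto the frequencies $\nu\in\mathbb Z^d$ with $|\nu|\le N$.

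**Lemma 5.2.** There are $c,C>0$ depending only on $d$ with the following property. Let $h$ be $2\pi$-periodic in each variable and equal on $Q$ to a linear combination of the indicators of $K$ simplices in $Q$. Let $E_\rho$ be the $\rho$-neighborhood of their periodically repeated boundaries. If $0<\rho\le c/K$ and $N\ge CK\rho^{-1}\log(1/\rho)$, then
$$\|h\|_{L^2(Q\setminus E_\rho)}\le2\|S_Nh\|_{L^2(Q)} .$$

The simplices may overlap or be arbitrarily thin, and the coefficients are unrestricted.

*Proof of Theorem 5.1.* There are at most $2(d+1)R$ facets, each of bounded diameter, so $|E|\le\eta$ for small $c$.

Put $z=v-w$. Extend $\partial_iz$ evenly in $x_i$, oddly in the other variables, and then periodically. Under these extensions, $S_N$ acts as an orthogonal projection on $L^2(\Omega)^d$. Applying Lemma 5.2 to each component with $K=2^{d+1}R$ gives
$$\|\nabla z\|_{L^2(\Omega\setminus E)}\le2\|S_N\nabla z\|_{L^2(\Omega)} .$$

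Write $z=z_0+z_1$ with $z_0\in H_0^1(\Omega)$ and $z_1$ harmonic. The field
$$S_N\nabla z_0=\sum_{|\nu|\le N}(\nabla z,\nabla\Phi_\nu)\nabla\Phi_\nu$$
is orthogonal to $\nabla z_1$, and hence to $S_N\nabla z_1$. By the Dirichlet principle and the triangle inequality,
$$\|S_N\nabla z\|_{L^2}\le\Big(\sum_{|\nu|\le N}(\nabla z,\nabla\Phi_\nu)^2+\|z\|_{H^{1/2}(\partial\Omega)}^2\Big)^{1/2}\le\mathcal J^N(v)^{1/2}+\mathcal J^N(w)^{1/2}.$$
Both estimates now follow from $\mathcal J^N(w)\le2\|w-u^*\|_{H^1}^2$. ∎

**Remark 5.3 (The cutoff must grow exponentially with depth).** Let $d\ge2$, $n\ge2d$, $L\ge3$ and $m=(n-1)^{L-2}-1$. Put
$$\zeta=\arcsin(\sin mx_1),\qquad y=\sigma\Big(1-\sum_{i\ge2}|x_i-\pi/2|\Big).$$
The first $L-1$ layers can compute both functions, since on $[-\pi/(2m),\pi+\pi/(2m)]$ the wave $\zeta$ is a composition of $L-2$ zigzags with $n-1$ pieces each. Then
$$v=\sigma(\zeta+y)-\sigma(\zeta-y)-\sigma(y)$$
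is the truncation of $\zeta$ to $[-y,y]$. It lies in $\mathfrak N\cap H_0^1(\Omega)$ and is odd and $2\pi/m$-periodic in $x_1$. For zero data and $N<m$, all its multiples have zero loss, although $\nabla v\ne0$ a.e. on $\{y>0\}$. Hence, for fixed $d$ and fixed small $\eta$, the least admissible cutoff satisfies $\log N\asymp L\log n$.

Polynomial test functions behave similarly. For the Laplacian, a fixed dilate of the network $w$ in Theorem 3.4 is invisible to all polynomials of total degree at most $2(n-2)^{L-2}+1$.

## 6. Conclusion and Discussions

Networks with free weights can concentrate at any scale, but under Assumption 2.3 they can cancel only a bounded number of moments. This yields a Bernstein inequality in negative norms, and with it the compactness that the analysis of hp-VRM had to assume. Without constraints, the method is quasi-optimal outside a small set when it is tested against enough smooth functions. Refining the mesh at a fixed degree does not suffice.

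Two questions remain. One is whether Lemma 3.1 holds for deep tanh networks when $d\ge2$; it is the only step of Theorems 3.3 and 4.4–4.6 that excludes them. The other is the exact growth of $s_*$, which lies roughly between $n^L$ and $n^{dL}$.

## Appendix A. Proof of Lemma 5.2

Constants depend only on $d$, and we take $c\le1/3$. For $t\in Q$ and a polynomial $q$, put
$$h_t(x)=h(x+t)1_Q(x),\qquad F_q(t)=\int_Qh(x+t)q(x)\,dx .$$
The idea is to choose a period cell on which the moments of $h$ can be recovered from smooth averages of $h$.

*Step 1: choice of the cell.* The function $h_t$ is a combination of at most $3^dK$ functions $1_P(x+t)1_Q(x)$, where the simplices $P$ and the coefficients do not depend on $t$. Each is the indicator of a polytope with at most $3d+1$ facets. By (3.2), with $Q$ as the domain, $h_t\in\mathcal S_D$ for an integer $D=CK$.

We use the following observation. Suppose a function has bounded support in $x_1$ and is polynomial on each cell of a hyperplane arrangement. Its integral in $x_1$ is then polynomial, of degree at most one higher, on each cell of a new arrangement. The new arrangement consists of the projections of the hyperplanes parallel to the $x_1$-axis and of the pairwise intersections of the others. Indeed, over each new cell the other hyperplanes are graphs of affine functions in a fixed order.

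Apply this $d$ times to each function $q(x)1_P(x+t)1_Q(x)$, and sum over $P$. We obtain at most $CK$ hyperplanes in $t$-space, independent of $q$. On each of their cells in $Q$, the function $F_q$ is a polynomial of degree at most $\deg q+d$. The $\rho$-neighborhoods of these hyperplanes and of $\partial Q$ occupy volume at most $CK\rho$ in $Q$. For small $c$, some closed ball $\overline{B(t_0,\rho)}\subset Q$ therefore lies in one cell.

*Step 2: bounding the Fourier coefficients.* Let $M$ be an integer to be chosen. Let $\varphi$ be the $M$-fold convolution of the uniform probability density on $[-a,a]^d$, where $a=\rho/(2M\sqrt d)$. For $0<\lambda\le2$, the density $\varphi_\lambda=\lambda^{-d}\varphi(\cdot/\lambda)$ is supported in $\overline{B(0,\rho)}$. Set
$$\Gamma=\sup_{1\le\lambda\le2}\|\varphi_\lambda*h\|_{L^2(Q)}<\infty .$$
Suppose $\deg q\le D$ and $|q|\le1$ on $Q$. By Step 1,
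$$\Pi(\lambda)=\int F_q(t_0-\lambda y)\varphi(y)\,dy$$
is a polynomial of degree at most $D+d$ on $[0,2]$, with $\Pi(0)=F_q(t_0)$. For $1\le\lambda\le2$,
$$|\Pi(\lambda)|=\Big|\int_Q(\varphi_\lambda*h)(x+t_0)q(x)\,dx\Big|\le|Q|^{1/2}\Gamma .$$
Chebyshev's extrapolation inequality from $[1,2]$ to $0$ gives $|F_q(t_0)|\le6^{D+d}|Q|^{1/2}\Gamma$.

Now apply Lemma 3.2 to $h_{t_0}$ with $r=\pi\sqrt d$. At integer frequencies, the transform of $h_{t_0}$ has the same modulus as $\hat h(\nu)=\int_Qhe^{-i\nu\cdot x}dx$. Hence
$$|Q|^{-1/2}|\hat h(\nu)|\le(C|\nu|)^D\,\Gamma,\qquad\nu\in\mathbb Z^d\setminus\{0\}, \tag{A.1}$$
with $C$ independent of $M$.

*Step 3: absorbing the high frequencies.* Let $N_1=4Md/\rho$. For $1\le\lambda\le2$,
$$|\hat\varphi_\lambda(\nu)|\le(a\|\nu\|_\infty)^{-M}\le\big(N_1/(2|\nu|)\big)^M,$$
and always $|\hat\varphi_\lambda|\le1$. If $N\ge N_1$ and $M\ge D+d$, Parseval's identity and (A.1) give
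$$\Gamma^2\le\|S_Nh\|_{L^2(Q)}^2+\Gamma^2\sum_{|\nu|>N_1}(C|\nu|)^{2D}\Big(\frac{N_1}{2|\nu|}\Big)^{2M}\le\|S_Nh\|_{L^2(Q)}^2+4^{-M}(C'N_1)^{2D+d}\,\Gamma^2 .$$

Choose $M=\lceil\gamma K\log(1/\rho)\rceil$ with $\gamma\ge1$. Since $K\le1/\rho$, we have $N_1\le8d\gamma\rho^{-3}$. The logarithm of $(C'N_1)^{2D+d}$ is thus at most $CK(\log\gamma+\log(1/\rho))$. For large $\gamma=\gamma(d)$, we have $M\ge D+d$, and the coefficient of $\Gamma^2$ on the right is at most $3/4$. Therefore $\Gamma\le2\|S_Nh\|_{L^2(Q)}$.

Finally, $N_1\le CK\rho^{-1}\log(1/\rho)$, and $h=\varphi_1*h$ outside $E_\rho$. This proves the lemma. ∎

## Appendix B. Examples and Verification of Assumptions

### B.1 Elliptic problems with polynomial test functions

Let $\Omega=\{\omega>0\}$ be a bounded domain, where $\omega$ is a polynomial with $\nabla\omega\ne0$ on $\partial\Omega$. Let
$$Av=-\nabla\cdot(a\nabla v)+\mathbf b\cdot\nabla v+cv$$
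be uniformly elliptic, with coefficients in $C^\infty(\overline\Omega)$, and let $B$ be the trace. Suppose the homogeneous Dirichlet problem has only the zero solution. We consider four formulations.

| Form | $X$ | $Y$ | $Z$ | $V$ |
|---|---|---|---|---|
| strong | $H^2$ | $L^2$ | $H^{3/2}(\partial\Omega)$ | $H^2$ |
| weak | $H^1$ | $H^{-1}$ | $H^{1/2}(\partial\Omega)$ | $H^1$ |
| strong | $H^2$ | $L^2$ | $L^2(\partial\Omega)$ | $L^2$ |
| weak | $H^1$ | $H^{-1}$ | $L^2(\partial\Omega)$ | $L^2$ |

In the first two rows, $T$ is an isomorphism by elliptic theory. It follows that $T$ has dense range in the last two. For $v\in H^1$ and $z\in H^2\cap H_0^1$, Green's formula reads
$$\int_\Omega v\,A^*z=\langle Av,z\rangle-\int_{\partial\Omega}v\,(a^\top\nabla z)\cdot\mathbf n . \tag{B.1}$$
Solving $A^*z=v$, with $\|z\|_{H^2}\le C\|v\|_{L^2}$, gives the lower norm relation in the last two rows. So Assumption 2.1 holds in all four.

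Let $H_N=Y_N\times Z$ be nested, with test functions that include $\omega q$ for all polynomials $q$ of degree at most $N$. In the weak form, this means that $Y_N$ contains the Riesz representers of $y\mapsto\langle y,\omega q\rangle$. In the strong form, piecewise polynomials of degree $N+\deg\omega$ on any fixed partition qualify.

The boundary term in (B.1) is a bounded functional of $Bv\in Z$, so $A^*(\omega q)\in\mathcal O_N$. Given $\psi\in C^\infty(\overline\Omega)$, solve $A^*z=\psi$ with zero boundary values. Then $z$ and $z/\omega$ belong to $C^\infty(\overline\Omega)$. Choose polynomials $q_j\to z/\omega$ in $C^{s+2}(\overline\Omega)$. Then $A^*(\omega q_j)\to\psi$ in $H^s(\Omega)$, which verifies Assumption 2.2.

### B.2 General linear problems

Let Assumption 2.1 hold. For each multi-index $\alpha$, the functional $G\mapsto\int_\Omega u_G\,x^\alpha dx$ is bounded on $H$. Let $\Phi_\alpha$ be its Riesz representer, and let $H_N=\operatorname{span}\{\Phi_\alpha:|\alpha|\le N\}$. Since $u_{Tv}=v$, the space $\mathcal O_N$ contains all polynomials of degree at most $N$. Thus Assumption 2.2 holds for finite-dimensional test spaces that depend only on $T$.
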